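# CONDITIONAL DENSITY ESTIMATION WITH DEEP NEURAL NETWORKS: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional density at a fixed response value can be estimated by regressing a kernel transform of the response on the covariates. He, Gao, Zhu and Huang state an oracle inequality for the neural network version of this estimator and deduce the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms. We show that both statements are false, so their main theorem cannot be proved at its stated strength. The entropy term lacks a factor $1/b$, where $b$ is the bandwidth. With this factor restored, we prove the inequality from a single exponential moment calculation, without truncation or any quoted concentration theorem. The resulting rate is $n^{-2\beta/(2\beta+d+1)}$, up to logarithms, and no estimator improves on this exponent. The same holds on manifolds, with the intrinsic dimension in place of $d$.

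*Key words and phrases:* Conditional density estimation, Counterexample, Deep neural networks, Minimax rate, Oracle inequality.

## 1. Introduction

Conditional densities describe how the whole distribution of a response depends on covariates. Let $f_*(t\mid \mathbf x)$ be the density of $Y\in\mathbb R$ given $\mathbf X=\mathbf x\in\mathbb R^d$, and fix a response value $y$. For a kernel $K$ and a small bandwidth $b$, the variable

$$W=b^{-1}K\{(Y-y)/b\}\tag{1.1}$$

has conditional mean close to $f_*(y\mid\mathbf X)$. Estimating the function $f_*=f_*(y\mid\cdot)$ thus becomes a regression problem.

Fan, Yao and Tong (1996) solved this regression by local polynomials. He, Gao, Zhu and Huang (to appear), abbreviated HGZH below, use least squares over a class $\mathcal F_n$ of ReLU networks. For $\beta$-Hölder densities, their Theorem 1 asserts that the fitted network $\hat f_n$ satisfies

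$$\mathbb E\|\hat f_n-f_*\|^2\lesssim \frac{\log\mathcal N_n}{n}+b^{2\beta}+b\log(1/b)+\inf_{f\in\mathcal F_n}\|f-f_*\|^2,\tag{1.2}$$

where $\mathcal N_n$ is an empirical covering number of $\mathcal F_n$. The right side of (1.2) carries no penalty for a very small bandwidth. Yet only about $nb$ of the transformed responses differ appreciably from zero.

In this work, we disprove (1.2) and give a short proof of the inequality that should replace it. The results are as follows.

1. Inequality (1.2) fails for uniformly distributed data, even at the bandwidth recommended by HGZH. Its right side can tend to zero while its left side tends to one (Theorem 2).

2. The inequality holds with the entropy term $(1+\log\mathcal N_n)/(nb)$, and the term $b\log(1/b)$ is then unnecessary (Theorem 1). The proof is elementary and self-contained. The factor $1/b$ cannot be replaced by $b^{-\gamma}$ for any $\gamma<1$.

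3. Suitably tuned, the estimator attains $n^{-2\beta/(2\beta+k+1)}$ up to logarithms, where $k$ is the ambient or the manifold dimension of $\mathbf X$ (Corollary 1). The faster rates stated by HGZH are unattainable by any estimator, even with constants depending on the true density (Theorem 3).

Sections 2 and 3 fix the notation and define the estimator. Section 4 contains the upper bounds, and Section 5 the counterexample and the lower bound. Section 6 compares the arguments with earlier work, and Section 7 concludes. All proofs are in the Supplementary Material, which is included below.

## 2. Preliminaries

### 2.1 Notations and Definitions

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,Y)\in[0,1]^{d+1}$. The law $\nu$ of $\mathbf X$ is arbitrary unless specified. Write $\|f\|^2=\int f^2\,\mathrm d\nu$ and $\|f\|_n^2=n^{-1}\sum_i f(\mathbf X_i)^2$. Estimators are jointly measurable in the sample and in $\mathbf x$. Constants implied by $\lesssim$ do not depend on $n$, $b$ or the network architecture.

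**Definition 1** (Entropy). Let $\mathcal N_n$ be the least integer such that, for any $n$ points in the support of $\nu$, the class $\mathcal F_n$ is covered by $\mathcal N_n$ balls of radius $1/n$ in the maximum norm over those points. Put $H_n=1+\log\mathcal N_n$.

**Definition 2** (Hölder class). Let $\beta>0$, $s=\lceil\beta\rceil-1$ and $r=\beta-s$. A function belongs to $\mathcal H^\beta([0,1]^k,\mathcal B)$ if its partial derivatives of orders $0,\dots,s$ are bounded by $\mathcal B$, and those of order $s$ are $r$-Hölder with constant $\mathcal B$.

### 2.2 ReLU Feedforward Neural Networks

Let $\sigma(t)=\max(t,0)$. The class $\mathcal F_n$ consists of the ReLU networks of a given fully connected architecture that are bounded by $\mathcal B$ on the support of $\nu$. The architecture has $\mathcal T$ hidden layers and $\mathcal S$ parameters. For $G\ge0$, the projection onto $[-G,G]$ is itself a small network:

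$$\operatorname{clip}_G(t)=\sigma(t+G)-\sigma(t-G)-G.$$

We quote two published facts about networks. Neither is used in the proof of Theorem 1.

**Fact 1** (Bartlett et al., 2019, combined with Anthony and Bartlett, 1999, Theorem 12.2). *For $n\ge2$, $H_n\le C\mathcal S\mathcal T\log(\mathcal S)\log n$, where $C$ depends only on $\mathcal B$.*

**Fact 2** (Jiao et al., 2023, Corollary 3.1, with $N=1$). *There is a constant $C=C(\beta,k)$ with the following property. For every $g\in\mathcal H^\beta([0,1]^k,B_0)$ and integer $m\ge1$, some ReLU network of width at most $C$ and depth at most $Cm\lceil\log_2(8m)\rceil$ is within $CB_0m^{-2\beta/k}$ of $g$ everywhere on $[0,1]^k$.*

## 3. Method

### 3.1 The Kernel Response

**Assumption 1.** The kernel satisfies $|K(u)|\le\kappa e^{-|u|}$, $\int K(u)\,\mathrm du=1$, and $\int u^jK(u)\,\mathrm du=0$ for $1\le j\le s$.

**Assumption 2.** The map $(\mathbf x,t)\mapsto f_*(t\mid\mathbf x)$ belongs to $\mathcal H^\beta([0,1]^{d+1},\mathcal B)$.

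**Remark 1.** These are the assumptions of HGZH, except that $K$ need not be symmetric or nonnegative. Signed kernels are necessary when $\beta>2$. The vanishing moments begin at $j=1$ because the zeroth moment equals one.

With $W$ as in (1.1), let $f_0(\mathbf x)=\mathbb E(W\mid\mathbf X=\mathbf x)$ and $A=2\kappa\mathcal B$. Since $K$ and $f_*(\cdot\mid\mathbf x)$ integrate to one, $2\kappa\ge1$ and $\mathcal B\ge1$. Hence $A\ge\mathcal B\ge1$, and

$$|W|\le A/b,\qquad \mathbb E(|W|\mid\mathbf X)\le\mathcal B\int|K|\le A.\tag{3.1}$$

The stochastic analysis needs nothing about the kernel beyond (3.1). Smoothness enters through the classical bias estimate, proved in Section S1.

**Lemma 1.** *Under Assumptions 1 and 2, if $\rho=\min(y,1-y)>0$, then*

$$\sup_{\mathbf x}|f_0(\mathbf x)-f_*(y\mid\mathbf x)|\le eA\,\Gamma(\beta+1)(b/\rho)^\beta .$$

The endpoints must be excluded here. For uniform data, symmetric $K$ and $y=0$, the function $f_0$ tends to $1/2$ as $b\to0$, whereas $f_*=1$.

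### 3.2 Problem Formulation

Let $W_i$ be the transform (1.1) of $Y_i$, and put $L_n(f)=n^{-1}\sum_i\{W_i-f(\mathbf X_i)\}^2$. Throughout, $\hat f_n$ is any estimator with values in $\mathcal F_n$ such that

$$L_n(\hat f_n)\le\inf_{f\in\mathcal F_n}L_n(f)+1/n.\tag{3.2}$$

This includes every exact minimizer and does not require the infimum to be attained. The risk of an estimator $\tilde f$ is $\mathcal R(\tilde f,f_*)=\mathbb E\|\tilde f-f_*\|^2$.

## 4. Convergence Analysis

We first bound the stochastic error, then add the bias and the approximation error, and finally derive rates.

### 4.1 Stochastic Error

We center the problem at $f_0$, so that the noise has conditional mean zero. One lemma then controls the random design and the noise together.

**Lemma 2.** *Let $A,V\ge1$. Let $W$ be any measurable function of $Y$ with $|W|\le AV$ and $\mathbb E(|W|\mid\mathbf X)\le A$, and define $f_0$ and $L_n$ from this $W$. Let $\mathcal F_n$ be any class of measurable functions bounded by $A$ on the support of $\nu$. Every estimator $\tilde f$ with values in $\mathcal F_n$ satisfies*

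$$\mathbb E\|\tilde f-f_0\|^2\le2\,\mathbb E\{L_n(\tilde f)-L_n(f_0)\}+\frac{128A^2VH_n}{n}.$$

The proof, in Section S2, pairs each covariate with an independent copy and conditions on the unordered pairs. The responses stay random, so the bound involves their variance, of order $V$, rather than their squared range, of order $V^2$.

### 4.2 Overall Error Bounds

Taking $V=1/b$ gives the corrected form of (1.2).

**Theorem 1.** *Under Assumptions 1 and 2, for every $n\ge1$, $0<b\le1$ and $y\in[0,1]$,*

$$\mathcal R(\hat f_n,f_*)\le\frac{260A^2H_n}{nb}+10\|f_0-f_*\|^2+8\inf_{f\in\mathcal F_n}\|f-f_*\|^2 .$$

*In particular, for fixed $0<y<1$,*

$$\mathcal R(\hat f_n,f_*)\lesssim\frac{H_n}{nb}+b^{2\beta}+\inf_{f\in\mathcal F_n}\|f-f_*\|^2.\tag{4.1}$$

The proof is in Section S3.

**Remark 2.** Inequality (4.1) recovers (1.2) when $b$ is bounded away from zero, and also when $H_n/(nb)\lesssim b^{2\beta}+b\log(1/b)$. Section 5 shows that (1.2) does not hold in general.

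### 4.3 Rates in the Ambient and Manifold Settings

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $0<y<1$. Either let $k=d$, or suppose that $\nu$ is supported on a compact smooth submanifold $\mathcal M\subset[0,1]^d$, without boundary, of dimension $1\le k<d$. Set*

$$b=(n^{-1}\log^4n)^{1/(2\beta+k+1)},\qquad m=\lceil b^{-k/2}\rceil .$$

*Let $\mathcal F_n$ have width $C_0$ and depth $C_0m\lceil\log_2(8m)\rceil$, for a sufficiently large integer constant $C_0$. Then, for all large $n$,*

$$\mathcal R(\hat f_n,f_*)\lesssim(n^{-1}\log^4n)^{2\beta/(2\beta+k+1)}.$$

The proof is in Section S4.

## 5. Necessity of the Correction

### 5.1 A Counterexample

A network with slightly more than $nb$ units can place a narrow spike at each large response and vanish elsewhere. This forces every least squares fit to be close to zero.

**Theorem 2.** *Let $(\mathbf X,Y)$ be uniform on $[0,1]^{d+1}$, so that $f_*\equiv1$. Take any $\mathcal B\ge1$, any $0<y<1$, any kernel satisfying Assumption 1, and $b=n^{-a}$ with $0<a<1$. Let $\mathcal F_n$ have one hidden layer of $3\lceil nb\log^3n\rceil$ units. Then*

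$$f_*\in\mathcal F_n,\qquad H_n/n\lesssim b\log^5n,\qquad\mathcal R(\hat f_n,f_*)\to1.$$

The proof is in Section S5. In this example the right side of (1.2) tends to zero. It still does if the entropy term is multiplied by $b^{-\gamma}$ with $\gamma<1$.

The bandwidth of HGZH corresponds to $a=\max(1,2\beta)/(2\beta+d)$. The example therefore contradicts their Theorem 1, their Corollary 1, and the consistency assertion in their Corollary 2.

### 5.2 A Lower Bound for All Estimators

Neither a different architecture nor a different estimator can restore the stated rate.

**Theorem 3.** *Let $\mathcal B>1$, $0<y<1$ and $1\le k\le d$. Fix a law $\nu$ under which some $k$ coordinates of $\mathbf X$ are jointly uniform on a cube. Let $\mathcal P$ be the set of conditional densities satisfying Assumption 2, and put $r_n=n^{-2\beta/(2\beta+k+1)}$. There is $c_0>0$ such that every sequence of estimators $\tilde f_n$ has the following properties.*

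1. *For all $n$, $\sup_{f_*\in\mathcal P}\mathcal R(\tilde f_n,f_*)\ge c_0r_n$.*
2. *For every positive sequence $\epsilon_n\to0$, there is a single $f_*\in\mathcal P$ with $\limsup_n\mathcal R(\tilde f_n,f_*)/(\epsilon_nr_n)>0$.*

The proof is in Section S6. A $k$-dimensional manifold is locally a graph over $k$ coordinates, so it carries such a law $\nu$. Corollary 1 is therefore minimax optimal up to logarithms in both settings.

**Remark 3.** With $\epsilon_n=1/\log n$, part 2 rules out the rate $n^{-2\beta/(2\beta+k)}\log^4n$ in Corollaries 2 and 3 of HGZH, even with a constant depending on $f_*$. Fixing $y$ does not remove the response dimension from the problem, because a density can be changed at $y$ by altering it only on a short interval.

## 6. Related Work

### 6.1 Oracle Inequalities for Least Squares

Comparing the risk with twice the empirical excess loss is standard (Györfi et al., 2002, Chapter 11; Jiao et al., 2023). Schmidt-Hieber (2020) bounds the design error and the noise error separately. The argument outlined in the main text of HGZH does the same, and also truncates an uncentered noise. Liang, Rakhlin and Sridharan (2015) use a negative quadratic term to absorb fluctuations, and reach their bound in expectation through two contraction arguments.

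The devices behind Lemma 2 are also known. Random swaps with a ghost sample go back to Vapnik and Chervonenkis (1971). Conditioning on unordered pairs is used by Audibert (2004) and Catoni (2007). The closest arguments are the conditional exponential inequalities of Hellström and Durisi (2020) and Grünwald, Steinke and Zakynthinou (2021), which treat bounded losses and pair complete observations.

Our simplification for the present problem comes from pairing only the covariates. Each summand then has a nonpositive conditional mean that controls its second moment. One use of $e^t\le1+t+t^2$ replaces the separate stochastic bounds, the truncation and the contraction steps.

### 6.2 Regression on Kernel Responses

The response (1.1) is due to Fan, Yao and Tong (1996), and the estimator studied here is that of HGZH. Reisach et al. (2025) fit a related regression jointly in $(\mathbf x,y)$ over a convex class. Under a polynomial entropy condition, their excess risk bound has a leading term of order $1/(b^2\sqrt n)$.

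For unconditional densities, Bos and Schmidt-Hieber (2024) remark that their regression method breaks down when the bandwidth is so small that the generated responses are either very large or nearly zero. Theorem 2 exploits the same feature. The use of charts and a partition of unity in Corollary 1 is standard; see Schmidt-Hieber (2019).

### 6.3 Lower Bounds

Efromovich (2007) and Li, Neykov and Balakrishnan (2022) prove lower bounds for conditional densities under losses integrated over the response. Theorem 3 applies Assouad's method (Tsybakov, 2009, Chapter 2) to bumps centered at the fixed value $y$. The passage to a single density follows the individual lower bounds of Antos, Györfi and Kohler (2000); see also Györfi et al. (2002, Chapter 3).

## 7. Conclusion and Discussion

The main theorem of HGZH is false as stated. Its corrected form has $nb$ in place of $n$ in the entropy term and follows from a short second moment calculation. With the bandwidth and depth retuned, their estimator is minimax optimal up to logarithms and benefits from low intrinsic dimension. Our results do not concern their numerical experiments or their varying-response estimator.

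## Supplementary Material

### S1. Proof of Lemma 1

Fix $\mathbf x$ and extend $f_*(\cdot\mid\mathbf x)$ by zero outside $[0,1]$. Let $P(v)$ be the Taylor polynomial of degree $s$ of $v\mapsto f_*(y+v\mid\mathbf x)$ at zero.

If $y+v\in[0,1]$, Taylor's theorem bounds the remainder by $\mathcal B|v|^\beta$. Otherwise $|v|\ge\rho$, the density vanishes, and $|P(v)|\le\mathcal B\sum_{j\le s}|v|^j/j!\le e\mathcal B(|v|/\rho)^\beta$. In both cases the remainder is at most $e\mathcal B(|v|/\rho)^\beta$.

Assumption 1 gives $\int K(u)P(bu)\,\mathrm du=f_*(y\mid\mathbf x)$. Therefore

$$|f_0(\mathbf x)-f_*(y\mid\mathbf x)|=\Big|\int K(u)\{f_*(y+bu\mid\mathbf x)-P(bu)\}\,\mathrm du\Big|\le e\mathcal B(b/\rho)^\beta\cdot2\kappa\Gamma(\beta+1).\qquad\square$$

### S2. Proof of Lemma 2

We may assume $\mathcal N_n<\infty$. Put $\xi_i=W_i-f_0(\mathbf X_i)$. The hypotheses give $|f_0|\le A$ and

$$\mathbb E(\xi_i\mid\mathbf X_i)=0,\qquad\mathbb E(\xi_i^2\mid\mathbf X_i)\le A^2V,\qquad|\xi_i|\le2AV,\qquad\mathbb E|\xi_i|\le2A.$$

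Draw $\mathbf X_1',\dots,\mathbf X_n'$ from $\nu$, independently of each other and of the sample. For $f\in\mathcal F_n$, write $g=f-f_0$, so that $|g|\le2A$, and define

$$D_i(f)=g(\mathbf X_i')^2-2g(\mathbf X_i)^2+4\xi_i\,g(\mathbf X_i).$$

Expanding the squares in $L_n$ shows that

$$\mathbb E\|\tilde f-f_0\|^2-2\,\mathbb E\{L_n(\tilde f)-L_n(f_0)\}=\frac1n\,\mathbb E\sum_iD_i(\tilde f).\tag{S.1}$$

Let $\mathbb E_\circ$ denote expectation given the unordered pairs $\{\mathbf X_i,\mathbf X_i'\}$, $i\le n$. Under this conditioning the triples $(\mathbf X_i,\mathbf X_i',Y_i)$ remain independent, and the two orders of each pair are equally likely.

*One function.* Fix $f$. The quantity $q_i=g(\mathbf X_i)^2+g(\mathbf X_i')^2$ is determined by the pairs. Averaging first over $Y_i$ and then over the order gives

$$\mathbb E_\circ D_i=-q_i/2,\qquad\mathbb E_\circ D_i^2\le16A^2q_i+16A^2Vq_i\le32A^2Vq_i.$$

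Also $|D_i|\le24A^2V$. Take $\lambda=1/(64A^2V)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E_\circ e^{\lambda D_i(f)}\le1-\lambda q_i/2+32A^2V\lambda^2q_i=1.\tag{S.2}$$

*The whole class.* Given the pairs, split their $2n$ points into two fixed groups of $n$, and cover $\mathcal F_n$ on each group as in Definition 1. Choose one function from each nonempty intersection of a ball of the first cover with a ball of the second. This gives $\mathcal F'\subset\mathcal F_n$, depending only on the pairs, with $|\mathcal F'|\le\mathcal N_n^2$.

Every $f\in\mathcal F_n$ is within $2/n$ of some member of $\mathcal F'$ at all $2n$ points. Replacing $f$ by that member changes $D_i(f)$ by at most $(24A+8|\xi_i|)/n$. The sum of these errors has expectation at most $40A$.

By Jensen's inequality, independence and (S.2),

$$\mathbb E_\circ\max_{f\in\mathcal F'}\sum_iD_i(f)\le\frac1\lambda\log\sum_{f\in\mathcal F'}\prod_i\mathbb E_\circ e^{\lambda D_i(f)}\le128A^2V\log\mathcal N_n .$$

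Hence (S.1) is at most $(128A^2V\log\mathcal N_n+40A)/n\le128A^2VH_n/n$. $\square$

### S3. Proof of Theorem 1

For each fixed $f\in\mathcal F_n$, (3.2) gives

$$\mathbb E\{L_n(\hat f_n)-L_n(f_0)\}\le\mathbb E\{L_n(f)-L_n(f_0)\}+1/n=\|f-f_0\|^2+1/n.$$

By (3.1), Lemma 2 applies with $V=1/b$. Thus $\mathbb E\|\hat f_n-f_0\|^2\le2\|f-f_0\|^2+130A^2H_n/(nb)$. Using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ twice,

$$\mathcal R(\hat f_n,f_*)\le2\,\mathbb E\|\hat f_n-f_0\|^2+2\|f_0-f_*\|^2\le8\|f-f_*\|^2+10\|f_0-f_*\|^2+\frac{260A^2H_n}{nb}.$$

Take the infimum over $f$. Lemma 1 then gives (4.1). $\square$

### S4. Proof of Corollary 1

Both $\mathcal S$ and $\mathcal T$ are $O(m\log n)$, so Fact 1 gives $H_n/(nb)\lesssim b^{-k-1}n^{-1}\log^4n=b^{2\beta}$. By (4.1), it remains to approximate $f_*$ on the support of $\nu$ within $O(m^{-2\beta/k})=O(b^\beta)$. For $k=d$, apply Fact 2 and compose with $\operatorname{clip}_{\mathcal B}$.

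In the manifold case, cover $\mathcal M$ by finitely many open boxes $U_j$ such that $\mathcal M\cap U_j$ is a smooth graph over $\pi_j(U_j)$, where $\pi_j$ selects $k$ coordinates. Choose smooth functions $0\le\tau_j\le1$, compactly supported in $U_j$, that sum to one on $\mathcal M$. On $\mathcal M\cap U_j$ we have $\tau_jf_*=g_j\circ\pi_j$, with $g_j$ compactly supported in $\pi_j(U_j)$. Extended by zero, $g_j$ lies in $\mathcal H^\beta([0,1]^k,C)$ by the chain and product rules. Let $\phi_j$ be its approximation from Fact 2.

Let $G_j(\mathbf x)$ be a constant multiple of the distance from $\mathbf x$ to the complement of $U_j$, scaled so that $G_j\ge\mathcal B$ on the support of $\tau_j$. It is the positive part of a minimum of $2d$ affine functions, and hence a fixed ReLU network.

The network $\operatorname{clip}_{G_j(\mathbf x)}\{\phi_j(\pi_j\mathbf x)\}$ is within $O(m^{-2\beta/k})$ of $\tau_jf_*$ on all of $\mathcal M$. Inside $U_j$, clipping cannot increase the error because $|\tau_jf_*|\le G_j$. Outside $U_j$, both functions vanish. Sum these networks and apply $\operatorname{clip}_{\mathcal B}$.

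These operations enlarge the width and depth by at most constant factors. After padding with zero weights and identity layers, the result belongs to $\mathcal F_n$. $\square$

### S5. Proof of Theorem 2

The constant $1$ belongs to $\mathcal F_n$. Put $m=\lceil nb\log^3n\rceil$. Since $\mathcal S\lesssim m$ and $\mathcal T=1$, Fact 1 gives $H_n\lesssim nb\log^5n$.

Let $I=\{i:|Y_i-y|\le b\log^2n\}$. Markov's inequality gives $\mathbb P(|I|>m)\le2/\log n$. For $i\notin I$,

$$|W_i|\le\eta_n:=\kappa b^{-1}e^{-\log^2n}\to0.$$

Take $n$ large enough that $\eta_n\le\mathcal B$, and put $c_i=\operatorname{clip}_{\mathcal B}(W_i)$.

Suppose that $|I|\le m$. The first coordinates of the $\mathbf X_i$ are almost surely distinct, and a tent function of the first coordinate needs three ReLU units. Summing $|I|$ narrow tents with disjoint supports gives $f^\circ\in\mathcal F_n$ with $f^\circ(\mathbf X_i)=c_i$ for $i\in I$ and $f^\circ(\mathbf X_i)=0$ otherwise. Hence

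$$L_n(f^\circ)\le\frac1n\sum_i(W_i-c_i)^2+\eta_n^2.$$

Because $c_i$ is the projection of $W_i$ onto $[-\mathcal B,\mathcal B]$, we have $(W_i-t)^2\ge(W_i-c_i)^2+(t-c_i)^2$ whenever $|t|\le\mathcal B$. Together with (3.2), this gives $n^{-1}\sum_i\{\hat f_n(\mathbf X_i)-c_i\}^2\le\eta_n^2+1/n$. Consequently,

$$\|\hat f_n\|_n^2\le2(\eta_n^2+1/n)+2(\mathcal B^2m/n+\eta_n^2)\to0 .$$

When $|I|>m$ we still have $\|\hat f_n\|_n^2\le\mathcal B^2$. Thus $\mathbb E\|\hat f_n\|_n^2\to0$.

Lemma 2 holds for every estimator, so we may apply it to $\hat f_n$ with the response identically zero, $A=\mathcal B$ and $V=1$. It gives

$$\mathbb E\|\hat f_n\|^2\le2\,\mathbb E\|\hat f_n\|_n^2+128\mathcal B^2H_n/n\to0 .$$

By the triangle inequality, $\mathbb E\|\hat f_n-1\|^2\to1$. $\square$

### S6. Proof of Theorem 3

*The densities.* Let $\pi\mathbf X$ denote the $k$ coordinates in question, uniform on a cube $Q$ of side $\ell\le1$. Put $\rho=\min(y,1-y)$. Choose smooth functions $\varphi$ and $\psi$ bounded in absolute value by one, such that:

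- $\varphi$ is nonzero and supported in $[1/4,3/4]^k$;
- $\psi$ is supported in $[-\rho,\rho]$, with $\psi(0)=1$ and $\int\psi=0$.

Take finitely or countably many disjoint cells $Q_j=\mathbf z_j+h_j(0,1)^k\subset Q$, and put $\varphi_j(\mathbf x)=\varphi\{(\pi\mathbf x-\mathbf z_j)/h_j\}$. For signs $\theta=(\theta_j)$, define

$$p_\theta(t\mid\mathbf x)=1+c\sum_j\theta_jh_j^\beta\,\varphi_j(\mathbf x)\,\psi\{(t-y)/h_j\}.$$

Take $c>0$ with $c^2\le\ell^k/8$. Then $p_\theta\ge1/2$, and $p_\theta$ integrates to one over $t\in[0,1]$.

The derivatives of order $i\le s+1$ of the $j$th summand are $O(h_j^{\beta-i})$. At two points a distance $\delta$ apart, its derivatives of order $s$ therefore differ by $O\{\min(h_j^r,h_j^{r-1}\delta)\}=O(\delta^r)$. The supports are disjoint, so at most two summands contribute to such a difference. For an infinite family, $h_j\to0$, and the series converges uniformly together with its derivatives up to order $s$. As $\mathcal B>1$, a small enough $c$, independent of the cells, ensures $p_\theta\in\mathcal P$ for all $\theta$.

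*One block of cells.* Fix $n$. Suppose that the family contains the cells obtained by dividing a cube of side $\ell'\le\ell$ into $\lceil n^{1/(2\beta+k+1)}\rceil^k$ equal subcubes. Call these cells a block. Their common side $h$ satisfies $nh^{2\beta+k+1}\le1$ and $h^{2\beta}\ge(\ell'/2)^{2\beta}r_n$.

Let $\theta$ and $\theta'$ differ only at one cell of the block. The squared Hellinger distance for one observation is

$$\iint(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,\mathrm dt\,\mathrm d\nu\le\frac12\iint(p_\theta-p_{\theta'})^2\,\mathrm dt\,\mathrm d\nu\le2c^2\ell^{-k}h^{2\beta+k+1}\le\frac1{4n}.$$

Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The two sample laws are thus within $1/2$ in total variation. Under independent uniform signs, any guess of this sign is wrong with probability at least $1/4$.

Clipping $\tilde f_n$ at $\mathcal B$ cannot increase its risk, so assume it is bounded. Guess $\theta_j$ by the sign $\hat\theta_j$ of $\int(\tilde f_n-1)\varphi_j\,\mathrm d\nu$, with ties resolved as $+1$. If $\hat\theta_j\ne\theta_j$, expanding the square gives

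$$\int_{\pi\mathbf x\in Q_j}(\tilde f_n-1-c\theta_jh^\beta\varphi_j)^2\,\mathrm d\nu\ge c^2h^{2\beta}(h/\ell)^k\int\varphi^2 .$$

Let $e_n(\theta)\in[0,1]$ be the average of $\mathbb P_\theta(\hat\theta_j\ne\theta_j)$ over the block. Summing over its cells, with $c_1=4^{-\beta}c^2\int\varphi^2$, we obtain

$$\mathcal R(\tilde f_n,p_\theta)\ge c_1(\ell')^{2\beta+k}r_n\,e_n(\theta),\qquad\int e_n(\theta)\,\mathrm d\theta\ge\frac14,\tag{S.3}$$

where $\mathrm d\theta$ is the law of independent uniform signs.

*Conclusion.* For part 1, use a single block filling $Q$ and average (S.3) over $\theta$.

For part 2, place disjoint open cubes of sides $\ell_q=2^{-q}\ell$, $q\ge1$, along the diagonal of $Q$. Choose $n_1<n_2<\cdots$ with $\epsilon_{n_q}\le\ell_q^{2\beta+k}$, and divide the $q$th cube into a block for the sample size $n_q$. Since $0\le e_{n_q}\le1$, the reverse Fatou lemma gives

$$\int\limsup_qe_{n_q}(\theta)\,\mathrm d\theta\ge\frac14 .$$

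Some $\theta$ therefore has $\limsup_qe_{n_q}(\theta)>0$. By (S.3), the density $f_*=p_\theta$ has the required property. $\square$

## References

Anthony, M. and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Antos, A., L. Györfi, and M. Kohler (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference 83*, 91–100.

Audibert, J.-Y. (2004). *PAC-Bayesian Statistical Learning Theory*. Ph.D. thesis, Université Paris VI.

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*(63), 1–17.

Bos, T. and J. Schmidt-Hieber (2024). A supervised deep learning method for nonparametric density estimation. *Electronic Journal of Statistics 18*(2), 5601–5658.

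Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *The Annals of Statistics 35*(6), 2504–2535.

Fan, J., Q. Yao, and H. Tong (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika 83*(1), 189–206.

Grünwald, P., T. Steinke, and L. Zakynthinou (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. In *Conference on Learning Theory*. arXiv:2106.09683.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

He, C., Y. Gao, L. Zhu, and J. Huang (to appear). Conditional density estimation with deep neural networks. *Statistica Sinica*. Accepted author version, Preprint SS-2025-0144, doi:10.5705/ss.202025.0144.

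Hellström, F. and G. Durisi (2020). Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552.

Jiao, Y., G. Shen, Y. Lin, and J. Huang (2023). Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *The Annals of Statistics 51*(2), 691–716. arXiv:2104.06708.

Li, M., M. Neykov, and S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics 16*(2), 3937–3972.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*. arXiv:1502.06134.

Reisach, A. G., O. Collier, A. Luedtke, and A. Chambaz (2025). Transforming conditional density estimation into a single nonparametric regression task. arXiv:2511.18530.

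Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics 48*(4), 1875–1897.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications 16*(2), 264–280.
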